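# A SHORT PROOF FOR MONOTONE MIN-MAX TREE PARTITIONING BY EDGE REVERSALS

Claude

*Autonomous unpublished manuscript*

**Abstract** A tree with $n$ vertices and $k$ specified sinks is to be divided into connected parts, one for each sink, so that the largest cost of a part is as small as possible. Mamada, Uno, Makino and Fujishige proved that this can be done in $O(nk(n+\eta))$ time if the cost is monotone under inclusion and can be evaluated in time $\eta$. We give a short proof of their theorem, with the same generality and the same time bound. The algorithm orients the tree and reverses one edge at a time, and its analysis consists of one pigeonhole argument and one invariant. For monotone costs, the proof also expresses the optimal value as a maximum over orientations of the tree. The $O(n^2k\log^2 n)$ bound for evacuating a dynamic tree network to given sinks, with one outgoing arc used at each other vertex, follows from the known single-sink algorithm.

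**Keywords:** Combinatorial optimization, tree partitioning, greedy algorithm, orientation, min-max relation, evacuation problem

## 1. Introduction

This paper concerns the min-max partitioning of a tree with specified sinks. We are given a tree $T=(V,E)$ with $n$ vertices, a set $S\subseteq V$ of $k$ sinks, and a cost $C(W)$ for each connected vertex set $W$ that contains exactly one sink. We must partition $V$ into such sets so as to minimize the largest cost. The main theorem of Mamada, Uno, Makino and Fujishige [9, Theorem 4.1] says that $O(nk(n+\eta))$ time suffices when $C$ is monotone, where $\eta$ is the time for one evaluation of $C$. They also show that the problem is NP-hard without monotonicity. Our purpose is to give a simpler proof of their main theorem.

The problem comes from evacuation planning. If everyone passing through a vertex of a tree network must leave it in the same direction, then a plan divides the network into areas, one for each exit. The cost of an area is the time needed to empty it. With the single-sink algorithm of [10], the theorem gives an optimal plan in $O(n^2k\log^2 n)$ time.

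The proof in [9] is by dynamic programming. It moves the sinks to leaves, extends $C$ to all vertex sets, and derives a recurrence, indexed by a vertex and a sink, that ranges over a sorted list of subtree optima. A unimodality lemma and an amortized search through these lists then give the time bound. Chen and Golin [2] take another route, by constructing a test for a given cost threshold and applying parametric search to it. Under additional conditions on the cost and its evaluation time, they obtain an $O(k^2\eta\log^2 n)$ bound, which is better when $k\log^2 n$ is small compared with $n$. Particular objective functions with fixed sinks are studied by Lari, Puerto, Ricca and Scozzari [8]. For trees without specified sinks there are the shifting algorithms of Perl and Schach [11] and Becker and Perl [1].

Our proof rests on the following observation. A partition of a tree into $k$ connected parts cuts only $k-1$ edges, so however the edges are oriented, some part has no outgoing arc. By monotonicity, the cheapest single-sink set that can be obtained as the set of vertices reachable from a sink therefore costs no more than the optimum. Such a set is always safe to use. We record it, reverse the edge above it, and repeat. There is no threshold to search for, so neither sorting, unimodality, amortization nor parametric search is needed.

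Several ingredients have precedents. The sets we record have the same shape as the sets $U_i$ of [9]: a path from a sink to an ancestor, together with what remains below it after solved subtrees are removed. Assembling a partition from solved subtrees is common to [9] and [2]. Always settling the cheapest candidate is the principle of Dijkstra's algorithm and of Knuth's generalization of it [7]. The fact that an oriented tree has a vertex with no outgoing arc is a standard tool in the theory of tree-decompositions (see [4]). Our contribution is to describe the candidates by an orientation, which reduces the justification of the greedy choice to the count above.

Section 2 fixes the definitions, and Section 3 describes the evacuation problem. Section 4 contains the whole proof of the main theorem and uses no outside result. Section 5 derives the min-max relation, and Section 6 closes the paper.

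## 2. Min-max Tree Partitioning Problem

Let $T=(V,E)$ be a tree with $n$ vertices, and let $S\subseteq V$ be a set of $k\ge 1$ *sinks*. A *region* is a vertex set that induces a connected subgraph and contains exactly one sink. A cost function $C$ assigns a value in $\mathbf R_+\cup\{+\infty\}$ to each region. It is *monotone* if $C(W)\le C(W')$ for all regions $W\subseteq W'$. We assume that $C$ can be evaluated on any region in time $\eta$, and that two costs can be compared in constant time.

A *feasible partition* of a set $X\subseteq V$ is a partition of $X$ into regions, and its *cost* is the largest cost of its parts. The set $V$ has a feasible partition: as long as two sinks lie in one component, delete an edge of the path between them. The problem is to find a feasible partition of $V$ whose cost is

$$C^*=\min_{\mathcal P}\ \max_{W\in\mathcal P}C(W), \tag{2.1}$$

where $\mathcal P$ ranges over all feasible partitions of $V$.

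In [9], $C$ is defined and monotone on all vertex sets with exactly one sink, connected or not. Restricting such a function to regions gives an instance of the problem above.

## 3. Evacuation Problem

This section is needed only for Corollary 4.2. In a *dynamic tree network*, each edge of $T$ gives two opposite arcs. Each arc $a$ has a capacity $u(a)\ge0$, which bounds the rate at which flow enters it, and a transit time $\tau(a)\ge0$. Each vertex $v\notin S$ has a supply $b(v)\ge 0$, and flow may wait at vertices. All supplies must reach $S$ as early as possible, with each vertex outside $S$ using at most one outgoing arc and no flow leaving a sink. As in [9], this is problem (2.1) with $C(W)$ equal to the least time in which the supplies of the region $W$ can be sent to its sink within $W$. This value can be computed in $O(n\log^2 n)$ time [10].

The monotonicity of this cost is noted in [9], and we verify it for completeness. Let $W$ be a region with sink $s$. For $v\in W\setminus\{s\}$, let $a_v$ be the arc from $v$ toward $s$. Let $B_W(v)$ be the total supply of the vertices of $W$ whose path to $s$ contains $v$. Describe a flow by the amount $h_v(\theta)$ that has yet to enter $a_v$ at time $\theta$. The capacity, conservation and completion conditions for a flow finishing by time $\Theta$ are then as follows.

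- (a) $h_v$ is nonincreasing and $u(a_v)$-Lipschitz, and $h_v(\theta)=B_W(v)$ for $\theta\le0$.
- (b) $h_v(\theta)\ge\sum_x h_x(\theta-\tau(a_x))$, where $x$ ranges over the vertices of $W\setminus\{s\}$ such that $a_x$ ends at $v$. In particular, all $h_v$ are nonnegative.
- (c) $h_v(\Theta-\tau(a_v))=0$ whenever $a_v$ ends at $s$.

Given such functions $h'_v$ for a region $W'\supseteq W$, put $h_v=\min\{B_W(v),h'_v\}$ for $v\in W\setminus\{s\}$. Conditions (a) and (c) carry over. So does (b), because its right-hand side is at most $B_W(v)$ and at most $h'_v(\theta)$. Hence $C(W)\le C(W')$.

## 4. Monotone Min-max Tree Partitioning Problem

Throughout this section $C$ is monotone. An *orientation* $D$ of $T$ gives each edge one direction; these directions are unrelated to the flows of Section 3. For a sink $s$, let $R_D(s)$ be the set of vertices reachable from $s$ by directed paths, including $s$ itself. This set is connected, and no arc of $D$ leaves it.

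**Lemma 4.1** *For every orientation $D$ of $T$, there is a sink $s$ such that $R_D(s)$ is a region and $C(R_D(s))\le C^*$.*

**Proof.** Take an optimal partition. Its $k$ parts are subtrees, so exactly $k-1$ edges join different parts. Each of these edges is directed out of only one part, and hence some part $W$ has no outgoing arc. If $s$ is the sink in $W$, then $R_D(s)\subseteq W$. Thus $R_D(s)$ is a region, and $C(R_D(s))\le C(W)\le C^*$. □

Root $T$ at any vertex $r$, and let $V_v$ be the set consisting of $v$ and its descendants. An edge points *up* if it is directed from child to parent, and *down* otherwise.

**Algorithm REVERSE**

**Step 1:** Let $D$ be the orientation in which every edge points down.

**Step 2:** Among the sets $R_D(s)$ $(s\in S)$ that are regions, choose one of least cost and call it $W$. Let $v$ be the vertex of $W$ nearest to $r$.

**Step 3:** Let $H$ be the set of vertices outside $W$ whose parent is in $W$, and put
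$$\mathcal P_v:=\{W\}\cup\bigcup_{w\in H}\mathcal P_w .$$

**Step 4:** If $v=r$, output $\mathcal P_r$ and halt. Otherwise reverse the edge between $v$ and its parent, and go to Step 2. □

**Theorem 4.1** *For every monotone cost function, Algorithm REVERSE finds a feasible partition of $V$ of minimum cost in $O(nk(n+\eta))$ time.*

**Proof.** We show that the following holds whenever Step 2 begins.

> (I) If the edge between a vertex $w$ and its parent points up, then $\mathcal P_w$ has been defined and is a feasible partition of $V_w$ of cost at most $C^*$.

Initially no edge points up, so (I) holds. Consider an iteration that starts with (I). By Lemma 4.1, the region $W$ in Step 2 exists and $C(W)\le C^*$. Since $W$ is connected and $v$ is its top vertex, $V_v$ is the disjoint union of $W$ and the sets $V_w$ $(w\in H)$. No arc leaves $W$, so the edge between each $w\in H$ and its parent points up, and (I) applies to $w$. Therefore $\mathcal P_v$ is a feasible partition of $V_v$ of cost at most $C^*$.

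If $v=r$, this partition is optimal. Otherwise the parent of $v$ lies outside $W$. Again because no arc leaves $W$, the edge between $v$ and its parent points down. Step 4 turns it up, and (I) is preserved.

Every iteration but the last increases the number of edges pointing up, so there are at most $n$ iterations. Each consists of $k$ searches of the tree, at most $k$ evaluations of $C$, and $O(n)$ further work to form $\mathcal P_v$. The total time is $O(nk(n+\eta))$. □

As an example, take the path $s_1,x,y,s_2$ with vertex weights $1,2,3,1$, let $C$ be the total weight, and let $r=s_2$. The iterations are as follows.

| Orientation $D$ | $R_D(s_1)$ | $R_D(s_2)$ | Partition formed |
|---|---|---|---|
| $s_1\leftarrow x\leftarrow y\leftarrow s_2$ | $\{s_1\}$, cost 1 | not a region | $\mathcal P_{s_1}=\{\{s_1\}\}$ |
| $s_1\to x\leftarrow y\leftarrow s_2$ | $\{s_1,x\}$, cost 3 | $\{x,y,s_2\}$, cost 6 | $\mathcal P_x=\{\{s_1,x\}\}$ |
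| $s_1\to x\to y\leftarrow s_2$ | $\{s_1,x,y\}$, cost 6 | $\{y,s_2\}$, cost 4 | $\mathcal P_{s_2}=\{\{y,s_2\},\{s_1,x\}\}$ |

By Section 3, the evacuation cost is monotone and has $\eta=O(n\log^2 n)$. We thus recover Corollary 4.4 of [9].

**Corollary 4.2** *The evacuation problem of Section 3, on a tree with $n$ vertices and $k$ given sinks, can be solved in $O(n^2k\log^2 n)$ time.*

## 5. A Related Max-min Problem

Lemma 4.1 says that every orientation gives a lower bound on $C^*$. The algorithm shows that the best of these bounds is exact.

**Theorem 5.1** *If $C$ is monotone, then*

$$C^*=\max_D\ \min\{\,C(R_D(s)) \mid s\in S,\ R_D(s)\text{ is a region}\,\}, \tag{5.1}$$

*where $D$ ranges over all orientations of $T$. A maximizing orientation can be found in $O(nk(n+\eta))$ time.*

**Proof.** By Lemma 4.1, the inner minimum is at most $C^*$ for every $D$. The partition output by Algorithm REVERSE has a part $W$ with $C(W)=C^*$. This part was chosen in Step 2 of some iteration, and for the orientation at that moment the inner minimum equals $C(W)$. So it suffices to keep the orientation from an iteration whose chosen region has the largest cost. □

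A maximizing orientation is a certificate of optimality that can be checked with $k$ searches and at most $k$ evaluations of $C$. In the example above, the last orientation certifies that $C^*\ge4$. Formula (5.1) is a bottleneck min-max relation of the kind studied in general by Edmonds and Fulkerson [5].

## 6. Concluding Remarks

We have reproved the $O(nk(n+\eta))$ bound of [9] for all monotone cost functions, and have obtained a certificate of optimality along the way. Monotonicity enters only in the last line of the proof of Lemma 4.1. Costs are only compared, so they may be taken from any totally ordered set.

We have not improved the running time. Algorithm REVERSE recomputes all $k$ reachable sets after every reversal. It would be interesting to know whether an equally simple method can approach the bounds of Chen and Golin [2, 3] for small $k$. It would also be interesting to know whether orientations help when the sinks must be chosen as well, as in the location problems of [2, 3, 6].
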